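# A Short Proof of the Exact Sampling Theorem for Periodic Sets of 2-D Diracs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maravić and Vetterli showed that a periodic set of $M$ weighted two-dimensional (2-D) Diracs can be recovered from $(2M+1)\times(2M+1)$ noiseless uniform samples, taken with a sinc kernel that passes the harmonics of order at most $M$ in each direction. We give a short, self-contained proof that includes the reconstruction and covers every configuration of the Diracs. The samples give a Taylor polynomial of a rational function, and one cross-multiplication shows that any solution of a single linear system returns that function. Its residues give the weights. The argument is the classical one for Padé approximants. It needs no rank computation, no interpolation at the Dirac locations, and no appeal to the one-dimensional (1-D) sampling theorem. It also yields the companion results for Diracs with distinct abscissas and for finite sets sampled with a Gaussian kernel.**

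***Index Terms*—Annihilating filters, finite rate of innovation, key equation, Padé approximation, Prony's method.**

## I. Introduction

A periodic stream of Diracs has infinite bandwidth but only finitely many parameters, and finitely many samples of a lowpass version determine it [1]. In one dimension, the locations are read from the zeros of an annihilating filter. In the plane, the zeros of a filter form curves, and Diracs that share a coordinate can cancel in a projection. Maravić and Vetterli [2, Proposition 2] nevertheless obtained a sampling theorem for $M$ Diracs in the plane, using the algebraic coupling of matrix pencils (ACMP) [3].

Several other proofs are now available. Kunis *et al.* [4] and Sauer [5] work with the ideal of polynomials vanishing at the locations. The simplest arguments we know are those of Diederichs, Kolountzakis, and Papageorgiou [6]. They prove uniqueness by polynomial interpolation, and they reconstruct by repeated use of the 1-D theorem. All these proofs pass through the full rank of a Vandermonde-type matrix built on the unknown locations, or through the equivalent interpolation property.

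In this paper, we remove that step and obtain uniqueness and reconstruction together. We do not try to identify a particular filter, since only the quotient of two polynomials matters. That this quotient is correct follows from a degree count, carried out in the single line (7).

The tools are old. Cross-multiplication is the standard proof that a Padé approximant is unique [7], and the link between Padé approximation and Prony's method appears in [8]. In coding theory, the congruence we solve is known as the key equation [9], and our weight formula is an analog of Forney's [10]. Multivariate Padé approximation modulo an ideal is studied in [11] and [12]. Closest to our argument is the $n$-dimensional key equation of Chabanne and Norton [13], [14]. It uses the same kind of generating function, with a denominator whose univariate factors are computed from 1-D recurring sequences. Our contribution is the observation that the sampling theorem of [2] follows directly from the truncated key equation, with an arbitrary solution.

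The paper is arranged as follows. Section II fixes the model. Section III proves the theorem, the whole argument being contained in Sections III-A to III-C. Section IV treats the Gaussian kernel. Section V compares the proof with earlier ones and counts operations, and Section VI concludes.

## II. Signals and Samples

Let $M\ge1$, and consider

$$g(x,y)=\sum_{p,q\in\mathbb Z}\ \sum_k c_k\,\delta(x-x_k-pT,\ y-y_k-qT), \tag{1}$$

where the points $(x_k,y_k)\in[0,T)^2$ are distinct and the weights $c_k$ are nonzero complex numbers. We say that a set of Diracs has *order at most $M$* if the $x_k$ take at most $M$ different values and so do the $y_k$. Every set of at most $M$ Diracs has this property, and it is the only property we use. The coordinate values and the number of Diracs are unknown.

Put $\omega_0=2\pi/T$, $u_k=e^{j\omega_0x_k}$, and $v_k=e^{j\omega_0y_k}$. The pairs $(u_k,v_k)$ are distinct, and the Fourier coefficients of $g$ are

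$$G[m,n]=\frac1{T^2}\sum_k c_k\,u_k^{-m}v_k^{-n}. \tag{2}$$

As in [2], the sinc kernel $\varphi$ has frequency response $1$ on the closed square $[-M\omega_0,M\omega_0]^2$ and $0$ elsewhere. For integers $N_x,N_y\ge2M+1$, the samples are

$$\begin{aligned}y_s[p,q]&=\Big\langle g(x,y),\ \varphi\Big(x-\frac{pT}{N_x},\,y-\frac{qT}{N_y}\Big)\Big\rangle\\&=\sum_{|m|,|n|\le M}G[m,n]\,e^{j2\pi(mp/N_x+nq/N_y)},\end{aligned} \tag{3}$$

where $0\le p<N_x$ and $0\le q<N_y$.

## III. Periodic Sets of 2-D Diracs

### A. Fourier Series and Generating Function

The integers $-M,\dots,M$ are distinct modulo $N_x$ and modulo $N_y$. Hence the discrete Fourier transform (DFT) of (3) returns $G[m,n]$ for $|m|,|n|\le M$. In other words, the samples give the polynomial

$$S(X,Y)=\sum_{m,n=0}^{2M}G[m-M,\,n-M]\,X^mY^n. \tag{4}$$

By (2) and the geometric series, the same sum taken over all $m,n\ge0$ is the expansion of

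$$F(X,Y)=\sum_k\frac{b_k}{(1-X/u_k)(1-Y/v_k)},\qquad b_k=\frac{c_k(u_kv_k)^M}{T^2}. \tag{5}$$

Write $U\equiv V$ when two power series have the same coefficient of $X^mY^n$ for all $0\le m,n\le2M$. This is congruence modulo the ideal $(X^{2M+1},Y^{2M+1})$, so both sides may be multiplied by any polynomial. We have $S\equiv F$.

### B. Recovery of the Generating Function

We look for polynomials $P$ and $Q$, of degree at most $M$ in each variable, such that

$$QS\equiv P,\qquad Q(0,0)=1. \tag{6}$$

This is a linear system in their coefficients. It has a solution, namely

$$Q_0=\prod_u(1-X/u)\prod_v(1-Y/v),\qquad P_0=Q_0F,$$

where $u$ and $v$ run over the different values of the $u_k$ and the $v_k$. If $(P,Q)$ is any solution, then

$$Q_0P\equiv Q_0QS\equiv QP_0. \tag{7}$$

The two ends of (7) have degree at most $2M$ in each variable, so they are equal. Therefore **every solution of (6) satisfies $P/Q=P_0/Q_0=F$.**

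### C. Weights and Locations

As $r\to1$, the ratio $(1-r)/(1-ru/u_k)$ tends to $1$ if $u=u_k$ and to $0$ otherwise. Thus (5) gives, for all complex $u$ and $v$,

$$\lim_{r\to1}\,(1-r)^2\,\frac{P(ru,rv)}{Q(ru,rv)}=\begin{cases}b_k,&(u,v)=(u_k,v_k),\\0,&(u,v)\text{ is none of these pairs.}\end{cases} \tag{8}$$

The quotient is a well-defined rational function of $r$, because $Q(0,0)=1$. Formula (8) gives the weight of $g$ at every point, so the samples determine $g$.

Only finitely many points need to be tried. Multiply $QF=P$ by $1-X/u_k$ and set $X=u_k$ to get

$$Q(u_k,Y)\sum_{l:\,u_l=u_k}\frac{b_l}{1-Y/v_l}=0.$$

The $v_l$ in this sum are distinct, so the sum has a pole at $v_k$ and is not the zero function. Hence $Q(u_k,Y)$ vanishes identically. By symmetry so does $Q(X,v_k)$, and in particular

$$Q(u_k,0)=Q(0,v_k)=0. \tag{9}$$

The polynomials $Q(X,0)$ and $Q(0,Y)$ have constant term $1$, so each has at most $M$ roots.

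### D. Outline of the Algorithm

The proof is now complete, and it amounts to the following procedure.

*Reconstruction Algorithm:*

- Compute $S$ from the samples by a DFT.
- Take any solution $(P,Q)$ of the linear system (6).
- For each root $u$ of $Q(X,0)$ and each root $v$ of $Q(0,Y)$, evaluate (8) by canceling powers of $1-r$. If the value $b$ is nonzero, output a Dirac of weight $T^2b\,(uv)^{-M}$ at the point $(x,y)\in[0,T)^2$ with $e^{j\omega_0x}=u$ and $e^{j\omega_0y}=v$.

We have established the following statement, which contains [2, Proposition 2].

*Proposition 1:* Let $g$ be a set of weighted 2-D Diracs with period $T$ in both directions. Assume that it has at most $M$ Diracs per period or, more generally, order at most $M$. Let $\varphi$ be the sinc kernel with passband $[-M\omega_0,M\omega_0]^2$, and let $N_x,N_y\ge2M+1$ be integers. Then the samples (3) determine $g$ among all such signals, and the algorithm above returns exactly its locations and weights.

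For an example, take $T=1$ and $M=2$, with weights $1$ and $-1$ at $(0,0)$ and $(0,1/2)$. These Diracs cancel in the projection on the $x$ axis. For every $t\in\mathbb C$, system (6) is solved by

$$P=2Y(1-tX),\qquad Q=(1-X)(1-tX)(1-Y^2).$$

So the system has many solutions, and $Q(X,0)$ may have a spurious or a double root. This does no harm. At $(u,v)=(1,\pm1)$, the expression in (8) is $\pm2r/(1+r)$, which tends to $\pm1$. At every other pair, the limit is $0$.

It may seem surprising that one bivariate filter is enough, given the obstacle described in [2, Sec. III-C]. System (6) requires the coefficient of $X^mY^n$ in $QS$ to vanish whenever $M<\max(m,n)\le2M$. For $m,n\ge M$, these are ordinary annihilation equations. In the remaining equations, the filter overhangs an edge of the data block. Including them is what makes the degree count in (7) possible.

### E. The Separable Case

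Suppose that there are at most $M$ Diracs and that the $x_k$ are distinct. Narrow the passband to $[-M\omega_0,M\omega_0]\times[-\omega_0,\omega_0]$. If $N_x\ge2M+1$ and $N_y\ge3$, the DFT still gives $G[m,0]$ and $G[m,1]$ for $|m|\le M$. These are the first $2M+1$ Taylor coefficients of

$$F_n(X)=\frac1{T^2}\sum_k\frac{c_ku_k^Mv_k^{-n}}{1-X/u_k},\qquad n=0,1.$$

Section III-B, with the variable $Y$ omitted, recovers both functions. Since the $u_k$ are distinct, the poles and residues of $F_0$ give the $u_k$ and the $c_k$. The residue of $F_0$ at $u_k$, divided by that of $F_1$, is $v_k$. This proves [2, Proposition 1].

*Proposition 2:* A signal (1) with at most $M$ Diracs per period and distinct $x_k$ can be reconstructed from $N_x\times N_y$ uniform samples per period, taken with the sinc kernel of passband $[-M\omega_0,M\omega_0]\times[-\omega_0,\omega_0]$, whenever $N_x\ge2M+1$ and $N_y\ge3$.

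## IV. Finite Sets of Diracs

Now let $g=\sum_kc_k\,\delta(x-x_k,y-y_k)$ be a finite set of Diracs in $\mathbb R^2$, of order at most $M$. Sample it with the kernel $e^{-(x^2+y^2)/(2\sigma^2)}$ at the points $(pT,qT)$, where $T>0$ now denotes the sample spacing. Expanding the squares in the exponent gives

$$e^{(p^2+q^2)T^2/(2\sigma^2)}\,y_s[p,q]=\sum_kb_k\,u_k^{-p}v_k^{-q}, \tag{10}$$

where, in this section,

$$u_k=e^{-Tx_k/\sigma^2},\qquad v_k=e^{-Ty_k/\sigma^2},\qquad b_k=c_k\,e^{-(x_k^2+y_k^2)/(2\sigma^2)}.$$

The right side of (10) is the coefficient of $X^pY^q$ in the sum $F$ of (5), formed with these new parameters. The samples with $0\le p,q\le2M$ therefore give a polynomial $S\equiv F$. The derivation of (7)–(9) did not use $|u_k|=|v_k|=1$, so it recovers the triples $(u_k,v_k,b_k)$, and these give $(x_k,y_k,c_k)$. This proves [2, Proposition 3].

*Proposition 3:* A finite set of weighted 2-D Diracs of order at most $M$, and in particular any set of at most $M$ Diracs, can be reconstructed from its noiseless Gaussian samples $y_s[p,q]$, $0\le p,q\le2M$, for any known $\sigma>0$ and $T>0$.

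## V. Comparison and Complexity

### A. Earlier Proofs

The DFT step is common to all approaches. They differ in what comes after it.

- The derivation in [2] uses a rank condition on an enhanced block matrix, a singular value decomposition, and the joint diagonalization of two pencils. An auxiliary scalar is chosen to avoid repeated eigenvalues.
- The proof of [4, Theorem 3.1] uses comaximal ideals, the rank of a multivariate Vandermonde matrix, and the Frobenius rank inequality. It leaves a multivariate polynomial system to be solved. In [5], such systems are handled by ideal bases and multiplication tables.
- The interpolation argument of [6, Theorems 3 and 7] subtracts two candidate signals, chooses a projection that separates their locations, and interpolates at those locations. It is comparable in length to ours, but it proves uniqueness only, since the interpolating polynomial is built from the unknown locations.
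- The constructive argument of [6, Theorem 8] rests on the 1-D theorem, which is proved there by two Vandermonde arguments. That theorem is applied to each row of coefficients, where cancellation may hide some abscissas. The results are merged, and the theorem is applied again above each abscissa.

The present proof uses the geometric series, the degree count in (7), and evaluation at a pole. It proves uniqueness and reconstruction at once. The same linear system serves for all configurations, and it requires no generic choice, no minimal filter, and no determination of the number of terms. The 1-D theorem is not an ingredient: it follows on deleting $Y$ from the argument.

The works [4]–[6] also contain results that we do not reprove. In particular, [6] shows that $O(M\log M)$ suitably placed Fourier coefficients determine $M$ Diracs in two dimensions.

### B. Operation Count

Since any solution of (6) will do, we may look for one of the form $Q=A(X)B(Y)$, with $A(0)=B(0)=1$ and both degrees at most $M$. Require that $AS$ have no term whose $X$-exponent lies in $\{M+1,\dots,2M\}$. Impose the same condition on $BS$ and the $Y$-exponent.

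Each of these two linear systems has $M(2M+1)$ equations in $M$ unknowns, and each is solved by the corresponding factor of $Q_0$. Multiplication by $B$ leaves $X$-exponents unchanged, and multiplication by $A$ leaves $Y$-exponents unchanged. Hence $ABS$ has neither kind of term, and (6) holds with $P$ equal to the part of $ABS$ of degree at most $M$ in each variable.

Gaussian elimination and the computation of $P$ take $O(M^4)$ operations. Each of the at most $M^2$ limits (8) takes $O(M^2)$. After the DFT, the reconstruction thus costs $O(M^4)$ exact arithmetic operations and zero tests, plus finding the roots of two univariate polynomials of degree at most $M$. The count given for ACMP in [2] is $O(M^6)$.

## VI. Conclusion

Sinc sampling of a periodic set of $M$ Diracs, at the bandwidth and rate of Proposition 1, reveals the Taylor coefficients of a rational function up to degree $2M$ in each variable. The numerator and denominator of that function have degree at most $M$ in each variable, so cross-multiplication shows that these coefficients determine it. This gives the sampling theorem of Maravić and Vetterli, with an explicit reconstruction, whether or not the Diracs share coordinates. Like that theorem, our results concern exact data, and we make no claim about stability under noise.
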